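# Bayesian and composite confidence intervals with finite-sample coverage for censored Pareto regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference on the tail index is considered when covariates are present and the data are censored by an unknown mechanism, independent of the responses given the covariates. For Pareto tails with a log-linear index in $p$ parameters, flat-prior credible limits for a linear contrast are recomputed with at most $p$ censored observations declared uncensored in the least favourable way. We prove that these are confidence limits at every sample size and level, provided the design and contrast form a series–parallel network. This holds in every censored linear model with known, positive, log-concave error densities. In that class the condition is also necessary when design points may be repeated. For general covariates we calibrate a composite posterior with arbitrary fixed real weights, using a single extra observation. It gives finite-sample intervals for the conditional tail index under a known bias bound, and for Pareto regression with any design.

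## 1 Introduction

The tail index governs how often very large values occur. In insurance and medical data these values are often right-censored, and their distribution depends on covariates. Estimation under random censoring was developed by Beirlant et al. (2007) and Einmahl et al. (2008). Wang and Tsai (2009) studied log-linear tail index regression for complete data, while Ndao et al. (2014) and Stupfler (2016) gave local estimators for censored data.

Ameraoui, Dupuy and Boukhetala (2024) proposed intervals based on a gamma posterior and on a weighted, or composite, version of it. Their evidence on coverage is asymptotic and numerical, and they left covariates as an open problem. Other recent guarantees, Bayesian (Dombry et al., 2023) or frequentist (Zhou, 2026), are also asymptotic. Since uncensored extremes are few, we ask whether a posterior interval can be trusted at the actual sample size, with nuisance parameters integrated out and with nothing known about the censoring law.

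For complete data in a linear model with known error law, flat-prior limits are exact by invariance (Pitman, 1939). Censoring destroys this argument. Probability matching (Welch and Peers, 1963) gives only approximations, and inverting the distribution of an estimator (Balakrishnan et al., 2014) requires a known censoring scheme.

The closest finite-sample result is the inequality conjectured by Gaffke (2005) and proved by Vlassis and Thomas (2026); see also Ming et al. (2026). It calibrates the Bayesian bootstrap for a nonnegative mean by adding one observation. Our method is inspired by their comparison of product laws with laws on monotone chains. The melded intervals of Fay et al. (2015), which are not valid in full generality (Fay et al., 2026), also use least favourable observations. To our knowledge, no published result gives such a guarantee for a censored regression posterior with nuisance parameters.

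We obtain three results.

- For series–parallel designs, flat-prior limits are valid after changing at most $p$ censored observations (Theorem 1). This covers, for example, a common tail index ratio adjusted for any number of strata.
- If all positive log-concave error densities and repeated design points are allowed, no other design has this property (Theorem 2).
- A composite posterior with arbitrary fixed weights needs only one extra observation (Theorem 3). This yields valid intervals for the conditional tail index under a bias bound (Corollary 1) and for every Pareto regression (Theorem 4).

Section 2 treats the regression posterior and Section 3 the composite posterior. Section 4 gives examples and Section 5 some perspectives. Proofs are collected in the appendix.

## 2 Bayesian confidence interval in tail index regression

**Framework and notation.** We observe covariates $x_i\in\mathbb R^p$, $Z_i=\min(X_i,Y_i)$ and $\delta_i=\mathbf 1\{X_i\le Y_i\}$ for $i\le n$. Given all covariates and all censoring values $Y_i\in(0,\infty]$, the $X_i>0$ are independent, with continuous survival functions $\bar F_i>0$. No condition is placed on the law of the $Y_i$.

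The threshold $u>0$ is a constant or an order statistic of the $Z_i$ of fixed rank. Label the observations with $Z_i>u$ as $1,\dots,k$, in their original order, and put
$$V_i=\log(Z_i/u),\qquad T_i=\log\{\bar F_i(u)/\bar F_i(Z_i)\}.$$

We condition on the covariates, the $Y_i$, the threshold and the set of exceedances. Once this set is fixed, $u$ is determined by the other observations, and each exceeding $X_i$ is restricted only by $X_i>u$. Hence
$$T_i=\min(\xi_i,C_i),\qquad \delta_i=\mathbf 1\{\xi_i\le C_i\},\tag{1}$$
with independent standard exponential $\xi_i$ and unknown constants $C_i\in[0,\infty]$. Coverage statements proved under this conditioning also hold unconditionally.

The *Pareto regression model* is
$$\bar F_i(t)/\bar F_i(u)=(t/u)^{-\alpha_i}\quad(t\ge u),\qquad \alpha_i=\exp(x_i'\beta).\tag{2}$$
Its likelihood is $\prod_i\exp(\delta_ix_i'\beta-V_ie^{x_i'\beta})$, and the target is $\psi=c'\beta$ with $c\ne0$.

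Since $\log\log(X_i/u)=\log\xi_i-x_i'\beta$, model (2) is a special case of
$$S_i=\varepsilon_i-x_i'\beta,\qquad i=1,\dots,k.\tag{3}$$
Here the $\varepsilon_i$ are independent with known, positive, log-concave densities. For each $i$ the line is split into finitely many intervals. On some of them $S_i$ is reported exactly. On the others, none of which is the whole line, only the interval is reported and the observation is called censored. The statistician need not know these partitions.

We assume that the $x_i$ span $\mathbb R^p$, and that $c,x_1,\dots,x_k$ cannot be split into two nonempty groups with linearly independent spans. If they can, the group not containing $c$ is irrelevant to $\psi$ and is dropped. If $\psi$ is not estimable, one reports the whole line.

**The limits.** A *modification* of the data selects a possibly empty set of censored observations with linearly independent covariates. Each of them is then treated as observed exactly at a finite endpoint of its interval. In model (2), this changes at most $p$ indicators $\delta_i$ from 0 to 1.

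For each modification, let $M(t)$ be the integral of the likelihood over $\{c'\beta=t\}$. We ignore modifications with $M\equiv\infty$. After normalization, $M$ is the flat-prior posterior density of $\psi$. If $M$ is not integrable, this happens at only one end of the line, and we place all its quantiles at that end.

Let $\psi^-(\theta)$ be the smallest posterior $\theta$-quantile over all modifications, and $\psi^+(\theta)$ the largest posterior $(1-\theta)$-quantile.

**Series–parallel designs.** Describe a design and its contrast by the space $\mathcal L=\{(x_i'\beta)_{i\le k}\}$ of predictors $\eta$ and the linear form $\psi$ on it. The pair $(\mathcal L,\psi)$ is *series–parallel* if it can be built by the following rules.

- *One observation:* $\mathcal L=\mathbb R$ and $\psi(\eta)=a\eta$ with $a\ne0$.
- *Series:* $\mathcal L=\mathcal L_1\times\mathcal L_2$ and $\psi=\psi_1+\psi_2$.
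- *Parallel:* $\mathcal L=\{(\eta^1,\eta^2)\in\mathcal L_1\times\mathcal L_2:\psi_1(\eta^1)=\psi_2(\eta^2)\}$, and $\psi$ is the common value.

Thus two parts are in series when their effects add, and in parallel when they estimate the same effect. Repeating a design point preserves the property.

**Theorem 1.** *In model (3), and in particular in model (2), suppose that $(\mathcal L,\psi)$ is series–parallel. Then, for every $k$, every $\beta$, every censoring pattern and every $\theta\in(0,1)$,*
$$\mathbb P\{\psi<\psi^-(\theta)\}\le\theta,\qquad \mathbb P\{\psi>\psi^+(\theta)\}\le\theta.$$

If no observation is censored, these are the ordinary credible limits. In model (2), a modification multiplies the likelihood by $e^{z'\beta}$, where $z$ is a sum of at most $p$ covariate vectors. When the posterior is proper, the Cauchy–Schwarz inequality shows that this changes any posterior probability by at most the posterior coefficient of variation of $e^{z'\beta}$.

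**Theorem 2.** *Suppose that $(\mathcal L,\psi)$ is not series–parallel. After one design point is repeated, there are positive log-concave error densities and an arbitrarily small $\theta$ for which $\mathbb P\{\psi<\psi^-(\theta)\}>\theta$ in model (3). Only one observation needs to be subject to censoring.*

Together, the two theorems characterize the designs on which the guarantee holds throughout model (3). The error densities used in Theorem 2 are not all of the Pareto form (2).

## 3 Bayesian composite confidence interval

Let $w_1,\dots,w_k$ be real weights. They may depend on the covariates and the threshold, but not on the excesses. Put
$$w_-=\min\{0,\ w_j:\delta_j=0\},\qquad w_+=\max\{0,\ w_j:\delta_j=0\}.$$
Let $E_0,\dots,E_k$ be new independent standard exponentials. Given the data, let $q^-(\theta)$ be the $\theta$-quantile of $\sum_iw_i\delta_iE_i+w_-E_0$. Let $q^+(\theta)$ be the $(1-\theta)$-quantile of $\sum_iw_i\delta_iE_i+w_+E_0$.

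**Theorem 3.** *Under (1), for all such weights, all $C_i$ and all $\theta\in(0,1)$,*
$$\mathbb P\Big\{\sum_iw_iT_i<q^-(\theta)\Big\}\le\theta,\qquad \mathbb P\Big\{\sum_iw_iT_i>q^+(\theta)\Big\}\le\theta.$$

For positive weights, we call the law of $\sum w_i\delta_iE_i/\sum w_iV_i$ the *composite posterior*. It is of the weighted gamma type studied by Lo (1982), and its mean is the composite estimator of Ameraoui et al. (2024). With equal weights it is their Jeffreys posterior.

With unequal weights we keep the exact law of the sum, in place of a single gamma law. For Poisson counts, the gamma approximation of Fay and Feuer (1997) is known to lose coverage in some cases (arXiv:2612.07978).

The next statement allows non-Pareto tails and continuous covariates.

**Corollary 1.** *Let the weights be nonnegative and not all zero. Suppose that, for some $\alpha>0$ and known $b_i\ge0$,*
$$e^{-b_i}\alpha\le\frac{\log\{\bar F_i(u)/\bar F_i(t)\}}{\log(t/u)}\le e^{b_i}\alpha\qquad(t>u)$$
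*whenever $w_i>0$. Then the interval*
$$\left[\frac{q^-(\theta)}{\sum_iw_ie^{b_i}V_i},\ \frac{q^+(\theta)}{\sum_iw_ie^{-b_i}V_i}\right]$$
*contains $\alpha$ with probability at least $1-2\theta$.*

For the conditional tail index $\alpha=\alpha(x_0)$, one can take kernel weights centred at $x_0$. If $\log\{tf(t\mid x)/\bar F(t\mid x)\}$ lies within $B_1\|x-x_0\|+B_2t^{-\rho}$ of $\log\alpha$, with $\rho>0$, then $b_i=B_1\|x_i-x_0\|+B_2u^{-\rho}$ is admissible.

Signed weights handle model (2) with any design. We remove the nuisance parameters by the device of Berger and Boos (1994). Use the first $\lceil\sqrt k\rceil$ exceedances as a pilot sample, let $\hat{\mathcal I}$ be their average of $\delta_ix_ix_i'$, and put $\hat v=\hat{\mathcal I}^{+}c$, with the Moore–Penrose inverse.

For $v\in\mathbb R^p$, compute $q^\pm$ from the remaining exceedances with weights $w_i=x_i'v$, and let
$$R(v,\theta)=\Big\{\beta:\ q^-(\theta)\le\sum_iw_iV_ie^{x_i'\beta}\le q^+(\theta)\Big\}.$$
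Put $\tau=\theta/(2pk)$, and let $e_1,\dots,e_p$ be the standard basis. Define $I(\theta)$ as the convex hull of the values $c'\beta$ over
$$\beta\in R(\hat v,\theta-p\tau)\cap\bigcap_{j\le p}R(e_j,\tau).$$

**Theorem 4.** *In model (2), for any design and $\theta\in(0,1/2)$, we have $\mathbb P\{\psi\in I(\theta)\}\ge1-2\theta$.*

*Suppose also that $p$ is fixed, $k\to\infty$, and the $(x_i,C_i)$ are i.i.d. with a law that may depend on $k$. Assume that the covariates are uniformly bounded and that the eigenvalues of $\mathcal I=\mathbb E(\delta_1x_1x_1')$ are bounded away from zero. Then the endpoints of $I(\theta)$ are*
$$c'\hat\beta\mp z_{1-\theta}\,(c'\mathcal I^{-1}c/k)^{1/2}+o_{\mathbb P}(k^{-1/2}),$$
*where $\hat\beta$ is the maximum likelihood estimator and $z_{1-\theta}$ is the standard normal quantile.*

## 4 Examples

**Example 1 (adjusted comparison).** Two groups $g=0,1$ are observed in $J$ strata, such as age classes, with tail indices $\exp(a_j+g\psi)$. Within each stratum the two groups are in series, and the strata are in parallel.

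Let $D_{jg}$ and $V_{jg}>0$ be the cell totals of $\delta_i$ and $V_i$. Integrating out the $a_j$ gives
$$M(t)\propto\prod_{j=1}^J\frac{e^{tD_{j1}}}{(V_{j0}+V_{j1}e^t)^{D_{j0}+D_{j1}}}.$$
Adding a failure multiplies $M$ by a decreasing function if $g=0$, and by an increasing function if $g=1$. A modification adds at most one failure per cell.

By Theorem 1, the $\theta$-quantile computed with every $D_{j0}$ increased by one is therefore a valid lower limit. Increasing every $D_{j1}$ by one gives a valid upper limit. This holds for any number of strata, even if censoring differs in every cell.

**Example 2 (other designs).** Theorem 1 covers every contrast in a saturated factorial model, and regression through the origin on a continuous covariate. It also covers the pooling of direct and indirect comparisons along a series–parallel network of studies.

It does not cover the slope in a model with an intercept and three distinct covariate values. Theorem 4 applies there.

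## 5 Conclusion and perspectives

On series–parallel designs, the effect of unknown censoring on flat-prior limits is controlled by changing at most $p$ observations. For other Pareto regressions, the composite posterior gives finite-sample coverage, with no first-order loss under the conditions of Theorem 4.

We have not treated weights or thresholds fitted to the same excesses. We also do not know which further designs are admissible when only Pareto errors and conventional levels are considered, or whether changing more than $p$ observations suffices for every design.

## 6 Appendix: Proof of theorems and corollary

### 6.1 Three lemmas

For positive functions, write $g\preceq h$ if $h/g$ is nondecreasing. We use two classical facts (Karlin, 1968): products and convolutions of log-concave functions are log-concave, and convolution with a log-concave function preserves $\preceq$. In every convolution below, one factor is integrable and the other is bounded.

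A *flow* is a finite directed multigraph without isolated vertices. Each vertex $\sigma$ carries a positive log-concave function $L_\sigma$ on $\mathbb R$, and each edge $e$ carries a positive, integrable, log-concave function $f_e$. We require
$$\sum_\sigma L_\sigma=1,\qquad L_\sigma'=\sum_{e\text{ into }\sigma}f_e-\sum_{e\text{ out of }\sigma}f_e,\qquad L_\sigma\preceq f_e\preceq L_{\sigma'}\ \text{ for }e:\sigma\to\sigma'.\tag{4}$$

Call $\sigma$ a *source* if $L_\sigma(-\infty)>0$, and a *sink* if $L_\sigma(+\infty)>0$. By (4) and the integrability of $f_e$, the sources are exactly the vertices with no incoming edge. Likewise the sinks are those with no outgoing edge. At all other vertices $L_\sigma$ is integrable.

Write $|f|=\int f$. Let $\kappa_e$ and $\kappa_\sigma$ be the fractions of the mass of $f_e$ and $L_\sigma$ lying in $(-\infty,0]$, with $\kappa_\sigma=1$ at sources and $0$ at sinks. Then
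$$\kappa_\sigma\ge\kappa_e\ge\kappa_{\sigma'}\qquad\text{for }e:\sigma\to\sigma'.$$

**Lemma 1.** *For $s\in(0,1)$, let $B_s=\{\sigma:\kappa_\sigma\ge s\}$, and let $\mathcal C_s$ be the set of edges leaving $B_s$. Then $\sum_{e\in\mathcal C_s}|f_e|=1$.*

*Draw $s$ uniformly, and draw $e\in\mathcal C_s$ with probability $|f_e|$. Output the initial vertex of $e$ if $s>\kappa_e$, and its terminal vertex otherwise. The output equals $\sigma$ with probability $L_\sigma(0)$. It equals $\sigma$ through a given incident edge $e$ with probability $|f_e|\,|\kappa_e-\kappa_\sigma|$.*

*Proof.* The set $B_s$ contains all sources and no sink, and no edge enters it. Summing the derivative identity in (4) over $B_s$ and integrating over $\mathbb R$ gives the first claim. The last claim is immediate from the construction. Summing it over the incident edges gives
$$\sum_{\rm in}|f_e|(\kappa_e-\kappa_\sigma)-\sum_{\rm out}|f_e|(\kappa_e-\kappa_\sigma)
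=\{L_\sigma(0)-L_\sigma(-\infty)\}-\kappa_\sigma\{L_\sigma(\infty)-L_\sigma(-\infty)\}.$$
The right side equals $L_\sigma(0)$ for sources, sinks and all other vertices. ∎

Flows are preserved by translation. They are also preserved by the rescaling $L_\sigma(z/a)$, $f_e(z/a)/|a|$, with edges reversed if $a<0$.

The *product* of two flows $(L_\sigma,f_e)$ and $(\tilde L_\rho,\tilde f_d)$ has vertices $(\sigma,\rho)$ carrying $L_\sigma\tilde L_\rho$. Its edges are $(e,\rho)$ and $(\sigma,d)$, carrying $f_e\tilde L_\rho$ and $L_\sigma\tilde f_d$. It satisfies (4) by the product rule.

Let $P_t$ be the product of the first flow at argument $z$ and the second at argument $t-z$. Its graph, sources and sinks do not depend on $t$.

**Lemma 2.** *Let $\mathcal C_s$ be a cut of $P_0$ as in Lemma 1. Its elements $(e,\rho)$ and $(\sigma,d)$, carrying $f_e*\tilde L_\rho$ and $L_\sigma*\tilde f_d$, are the vertices of a flow. The edges of this flow are pairs $(e,d)$ carrying $f_e*\tilde f_d$.*

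*Proof.* At $t$, the new vertex functions are the total masses of the edges of $\mathcal C_s$ in $P_t$. They sum to one, by the argument of Lemma 1 applied to the same set $B_s$.

Take edges $e:\sigma\to\sigma'$ and $d:\rho\to\rho'$. In $P_0$ they define two directed paths from $(\sigma,\rho')$ to $(\sigma',\rho)$:
$$\text{I}:\ (\sigma,d),\,(e,\rho);\qquad\qquad \text{II}:\ (e,\rho'),\,(\sigma',d).$$
No edge enters $B_s$. Hence either neither path meets $\mathcal C_s$, or each meets it exactly once. In the second case, create an edge $(e,d)$ from the element on path I to the element on path II.

On differentiating the convolutions, $f_e*\tilde f_d$ appears with a minus sign for elements of path I and a plus sign for elements of path II. Every term of every derivative arises in this way, which proves the derivative identity in (4). It also shows that no new vertex is isolated. The order relations in (4) are preserved by convolution. ∎

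Now attach a flow in the variable $\eta_i$ to each observation. Draw independent vertices $\sigma_i$, with probabilities given by the vertex functions at $0$.

A *configuration* assigns to each observation a vertex or an edge of its flow. Its *integrated likelihood* at $t$ is the integral of the product of the assigned functions over $\{\eta\in\mathcal L:\psi(\eta)=t\}$. A *move* replaces one vertex by an incident edge.

**Lemma 3.** *If $(\mathcal L,\psi)$ is series–parallel, there are a random flow $\mathfrak F$ and a vertex $\sigma$ of it, defined jointly with the $\sigma_i$, with the following properties.*

*(a) Given $\mathfrak F$, the law of $\sigma$ is given by the vertex functions at $0$.*

*(b) Vertices and edges of $\mathfrak F$ are configurations, and carry constant multiples of their integrated likelihoods. Each edge arises from either of its ends by one move.*

*(c) In an edge of $\mathfrak F$, the $\eta_i$ of the moved observations form a coordinate system on $\mathcal L$. In a vertex, they do so together with $\psi$.*

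*(d) The vertex $\sigma$ arises from $(\sigma_1,\dots,\sigma_k)$ by moves. Almost surely, none of them replaces a function by a multiple of itself.*

*Proof.* We use induction on the construction. For one observation, rescale its flow. For a parallel composition, take the product of the two independently constructed flows and the pair of chosen vertices.

For a series composition, condition on the two flows. The pair of chosen vertices has the law of the output of Lemma 1 for $P_0$. Draw $s$ and the cut edge from their conditional law given that output. Let $\mathfrak F$ be the flow of Lemma 2, and let $\sigma$ be the cut edge. Given $s$, this edge is chosen with probability equal to its total mass in $P_0$, which proves (a).

Integrated likelihoods multiply in parallel and convolve in series, which gives (b). For (c), note that an edge of a part determines that part's predictor. A vertex of a part does so once that part's form $\psi_j$ is known. In a parallel composition $\psi_j=\psi$, and in a series composition it is obtained from $\psi$ by subtraction.

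Finally, a move between proportional functions leaves $\kappa$ unchanged in $P_0$. It has probability zero by Lemma 1, which gives (d). ∎

Apply Lemma 1 once more, to $\mathfrak F$. We obtain a uniform variable $s$ with $s\le\kappa_\sigma$, or with $s\le\kappa_e$ for an edge entering $\sigma$. Every vertex other than a source has an incoming edge, and $\kappa_\sigma\le\kappa_e$ for such an edge. Therefore
$$\sigma\text{ is a source,}\quad\text{or}\quad s\le\kappa_e\text{ for some edge }e\text{ entering }\sigma.\tag{5}$$

### 6.2 Proof of Theorem 1

Translating the partitions, we may assume $\beta=0$.

We first justify the conventions for improper posteriors. Each likelihood factor decays exponentially in both directions, unless it corresponds to a half-line. In that case it decays in one direction and tends to one in the other.

Hence the integral of the likelihood over a hyperplane or half-space diverges exactly when that set contains a ray along which no factor tends to zero. This depends only on which reported intervals are unbounded, and on which side. If $M$ were finite but nonintegrable at both ends, there would be two such directions with $c'd=\pm1$. Their sum would be another such direction with $c'd=0$, so it must vanish. This would force $x_i'd=0$ for all $i$, which is impossible.

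Let $K^+$ be the largest posterior probability of $\{\psi\le0\}$ over all modifications. We must show $\mathbb P(K^+<\theta)\le\theta$.

Suppose first that all observations are reported as intervals. For an observation with error density $f$, distribution function $F$ and endpoints $\infty=t_0>t_1>\dots>t_N>t_{N+1}=-\infty$, put
$$L_j(\eta)=F(t_j+\eta)-F(t_{j+1}+\eta),\qquad f_j(\eta)=f(t_j+\eta),$$
where edge $j$ joins vertex $j-1$ to vertex $j$. This is a flow, because $f(t+\eta)/f(t'+\eta)$ is nondecreasing in $\eta$ for $t<t'$.

By Lemma 3, the vertex $\sigma$ and its incident edges are modifications of the data with finite $M$. Thus (5) gives $s\le K^+$, and the claim follows.

For exact observations, subdivide the exactly observed intervals by a grid of mesh $h$ on $[-1/h,1/h]$. For fixed data and small $h$, each exact observation lies in a cell of length at most $h$. Its likelihood factor converges to the exact one, whether it is divided by the cell length or moved to an endpoint.

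By Lemma 3(c), the moved covariates of an edge form a basis. Their factors supply an integrable exponential envelope, and the other factors are bounded. So the posterior probabilities of edges converge to those of the corresponding modifications of the original data. If $\sigma$ is a source, the criterion above gives $K^+=1$.

There are finitely many choices of moves. The bound on $s$ from (5) therefore has upper limit at most $K^+$ as $h\to0$, and Fatou's lemma gives $\mathbb P(K^+<\theta)\le\theta$. Replacing $c$ by $-c$ gives the other inequality. ∎

### 6.3 Proof of Theorem 2

*Step 1: a change of sign.* The vectors $c,x_1,\dots,x_k$ define a connected matroid. We use the following results (Duffin, 1965; Brylawski, 1971; Seymour, 1977; see Oxley, 2011).

- A connected matroid with no $U_{2,4}$ or $M(K_4)$ minor is the cycle matroid of a series–parallel graph. Removing any edge leaves a two-terminal series–parallel graph between its ends.
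- A real representation of a graphic matroid is unique up to linear isomorphism and rescaling of the vectors.
- If a connected matroid has a $U_{2,4}$ or $M(K_4)$ minor, then every element belongs to a minor of one of these two types.

In a graphic representation, the predictors are rescaled potential differences, and the graph compositions are those of Section 2. Our hypothesis therefore gives one of the two minors containing $c$.

In $U_{2,4}$, we may write $c=(0,1)$ and the other vectors as $(1,t_j)$ with $t_1<t_2<t_3$. The middle vector has opposite signs in the two expansions of $c$ that use it. In $K_4$, two paths between the ends of $c$ cross the opposite edge in opposite directions.

Lifting these expansions to the original design gives two bases of design points with a common member $b$, on which $c$ has coordinates of opposite signs. Put $H(m)=\sum m_ix_ix_i'$. Take weights equal to one on a basis and sufficiently small elsewhere. This gives positive $m$ and $\tilde m$ such that
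$$A=b'H(m)^{-1}c>0,\qquad \gamma=-\frac{b'H(\tilde m)^{-1}c}{c'H(\tilde m)^{-1}c}>0.$$

*Step 2: the model.* Put $\omega_0=-H(m)^{-1}c$ and $z_i=x_i'\omega_0$, and fix a large $B$. Choose $\phi_i$ with $\phi_i(0)=\phi_i'(0)=0$, such that $\phi_i'$ is continuous and piecewise linear with finitely many positive slopes. Require $\phi_i'(z_i)=m_iz_i$, and slope $B\tilde m_i$ near $z_i$.

Observe $S_1,\dots,S_k$ exactly, with error densities proportional to $e^{-N\phi_i}$. Add one observation at $b$, with error $\log\xi$ for a standard exponential $\xi$, right-censored at $\log\lambda$, where $\lambda=N^{-2}$. Take $\beta=0$ and let $N\to\infty$.

Write $\varepsilon_i=a_i+x_i'W$, with $a$ orthogonal to the columns of the design matrix. Given $a$, the vector $W$ has density proportional to $e^{-N\Phi_a}$, where $\Phi_a(\omega)=\sum\phi_i(a_i+x_i'\omega)$. Note that $\nabla\Phi_0(\omega_0)=-c$. The posterior of $\beta$ from the first $k$ observations is the law of $W^*-W$, with $W^*$ a conditionally independent copy of $W$.

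Set $\theta=e^{-N\Phi_0(\omega_0)}$. We condition on $a$ with $\|a\|\le N^{-1/4}$. The complementary event has probability smaller than every power of $1/N$, and all estimates below are uniform in such $a$.

*Step 3: Laplace approximation.* Let $Q=c'W$, and put
$$\mu=\mathbb Ee^{b'W},\qquad h_\pm(q)=\mathbb E(e^{\pm b'W}\mid Q=q).$$
Let $F_0$ be the distribution function of $Q$, and define $F_1$ by $dF_1=h_+\,dF_0/\mu$. Let $q_0$ and $q_1$ be their $\theta$-quantiles. Strong convexity gives $\mu\to1$ and $q_0\to c'\omega_0$.

Near $\omega_0$, the function $\Phi_a$ is exactly quadratic, with Hessian $BH(\tilde m)$. Hence, given $Q=q$ near $c'\omega_0$, the variable $b'W$ is normal up to exponentially small errors. Its mean is affine in $q$ with slope $-\gamma$. Its variance is $\varsigma^2/N$, where $0<\varsigma^2\le b'H(\tilde m)^{-1}b/B$.

Since $b'\omega_0=-A$ and $\nabla\Phi_0(\omega_0)=-c$, uniformly for bounded $y$,
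$$F_0'(q_0+y/N)\sim N\theta e^y,\qquad F_1(q_0+y/N)\sim\theta e^{y-A},$$
$$h_+(q_0+y/N)\,h_-(q_0)=1+(\varsigma^2-\gamma y)/N+o(1/N).\tag{6}$$
In particular, $q_1=q_0+\{A+o(1)\}/N$.

*Step 4: the error probability.* Restrict $W$ to a fixed ball whose complement has probability at most $\theta^2$. By strong convexity, $\mathbb E(e^{jb'W}\mid Q\le q)$ is bounded above and below for bounded $q$ and $j\le3$, as is $\mathbb Ee^{jb'W}$.

If the last observation is uncensored, or is declared so, the posterior probability of $\{\psi\le0\}$ is $F_1(Q)\{1+O(\lambda)\}$. Given that it is uncensored, an error thus has probability $F_0(q_1)+O(\lambda\theta)$.

If it is censored, its likelihood factor is $\exp(-\lambda e^{b'\beta})$. The unmodified posterior probability is then
$$K=F_0(Q)+\lambda\mu e^{-b'W}\{F_0(Q)-F_1(Q)\}+O\{\lambda^2F_0(Q)\}.$$
When $K<\theta$, the modified probability is at most $\theta e^{-A}\{1+o(1)\}<\theta$. So an error occurs exactly when $K<\theta$.

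This event differs from $\{F_0(Q)<\theta\}$ only in a window $F_0(Q)=\theta\{1+O(\lambda)\}$, where $Q=q_0+O(\lambda/N)$. Across the window, $F_0-F_1$ varies by $O(\lambda\theta)$. The conditional law of $b'W$ varies by $O(\lambda)$ in total variation. Since $F_0(Q)$ is uniform,
$$\mathbb P(K<\theta)=\theta-\lambda\mu\{\theta-F_1(q_0)\}h_-(q_0)+O(\lambda^2\theta).$$

The last observation is censored with probability $e^{-\lambda}$, independently of $W$. Also $\mu\{\theta-F_1(q_0)\}=\int_{q_0}^{q_1}h_+\,dF_0$. By (6), the total error probability given $a$ is
$$\theta+\lambda\int_{q_0}^{q_1}\{1-h_+(q)h_-(q_0)\}\,dF_0(q)+O(\lambda^2\theta)
=\theta+\frac{\theta}{N^3}\Big\{\int_0^Ae^y(\gamma y-\varsigma^2)\,dy+o(1)\Big\}.$$
The last integral is positive if $B$ is large enough. The excluded values of $a$ reduce this bound by a factor $1-o(N^{-3})$. The unconditional error probability therefore exceeds $\theta$ for all large $N$. ∎

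### 6.4 Proof of Theorem 3 and Corollary 1

Discard observations with $w_i=0$ or $C_i=0$. This can only bring $w_\pm$ closer to zero. We may also assume that the $C_i$ are finite, since truncating them at a large level changes the data with vanishing probability. Put
$$K^+=\mathbb P^*\Big\{\sum_iw_i(\delta_iE_i-T_i)+w_-E_0\le0\Big\},$$
where $\mathbb P^*$ refers to the $E_i$. It suffices to show $\mathbb P(K^+<\theta)\le\theta$, since the second inequality follows on changing the signs of the weights.

For one observation, choose a grid $C=t_1>\dots>t_N=0$ of mesh at most $h$. Let $\nu_0$ be the point mass at $-C$, and let $\nu_j$ be the law of $E-t_j$. Convolve each law with $\mathcal N(0,\epsilon^2)$, obtaining densities $g_j$ and distribution functions $G_j$.

Form a path with edges $g_0,\dots,g_N$ and vertices
$$1-G_0,\quad G_0-G_1,\quad\dots,\quad G_{N-1}-G_N,\quad G_N.$$
We have the exact identity
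$$G_0-G_1=g_1,\tag{7}$$
which holds before smoothing and is preserved by it. Moreover $g_0\preceq g_1$, since $g_1$ is $g_0$ convolved with a density on $[0,\infty)$. The other relations in (4) follow from log-concavity, as in Section 6.2. So this path is a flow.

As $\epsilon\to0$, the probabilities of the two end vertices at $0$ vanish. The vertex $G_0-G_1$ gets probability $e^{-C}$, the probability of censoring. For $j\ge1$, the vertex $G_j-G_{j+1}$ gets probability $\mathbb P(t_{j+1}<\xi\le t_j)$. We can thus couple the vertices with the discretized data so that they agree with probability tending to one.

Apply Lemma 3 with $\mathcal L=\mathbb R^k$ and $\psi=\sum w_i\eta_i$, a pure series composition. In $\sigma$, all observations but one have been moved. By (7) and Lemma 3(d), a censored observation is never moved to $g_1$, so it goes to $g_0$. An uncensored observation goes to a smoothed law of $E-t$ with $|t-T_i|\le h$.

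On the coupling event, the function carried by $\sigma$ is integrable, so $\sigma$ is not a source. The edge in (5) moves the last observation. This adds at most one extra exponential, whose weight is that of a censored observation. Consequently
$$s\le\mathbb P^*\Big\{\sum_iw_i(\delta_iE_i-T_i)+w_-E_0+\epsilon\|w\|_2\,\zeta\le h\|w\|_1\Big\},$$
where $\zeta$ is an independent standard normal variable.

Let $h\to0$, with $\epsilon\to0$ fast enough for the coupling. The right side has upper limit at most $K^+$, and Fatou's lemma proves Theorem 3.

For Corollary 1, the hypothesis gives
$$\alpha\sum w_ie^{-b_i}V_i\le\sum w_iT_i\le\alpha\sum w_ie^{b_i}V_i,$$
and Theorem 3 applies. ∎

### 6.5 Proof of Theorem 4

Given the pilot sample, all weights are fixed. Theorem 3 bounds the probability that the true value $\beta_0$ is excluded by $2(\theta-p\tau)+2p\tau=2\theta$.

For the expansion, sum over the main sample and put
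$$U(\beta)=\sum x_i(\delta_i-V_ie^{x_i'\beta}),\qquad \mathcal J=\sum T_ix_ix_i'.$$
Since $\mathbb E(T_i\mid x_i,C_i)=\mathbb E(\delta_i\mid x_i,C_i)$ and $T_i\le\xi_i$,
$$U(\beta_0)=O_{\mathbb P}(\sqrt k),\qquad \mathcal J=k\mathcal I+O_{\mathbb P}(\sqrt k),\qquad \hat v=\mathcal I^{-1}c+O_{\mathbb P}(k^{-1/4}).$$

The $\tau$- and $(1-\tau)$-quantiles of a log-concave law lie within $O\{\log(1/\tau)\}$ standard deviations of its mean. Hence $\|U(\beta)\|=O(\sqrt k\log k)$ on $R_0=\bigcap_jR(e_j,\tau)$.

For a unit vector $d$ and $t>0$, boundedness of the covariates gives a constant $\gamma_0>0$ with
$$d'\{U(\beta_0)-U(\beta_0+td)\}\ge\gamma_0\min(t,1)\,d'\mathcal Jd.$$
Thus $\|\beta-\beta_0\|=O_{\mathbb P}(k^{-1/2}\log k)$ uniformly on $R_0$. Taylor's formula then gives, uniformly on $R_0$,
$$-\hat v'U(\beta)=k(c'\beta-\tilde\psi)+o_{\mathbb P}(\sqrt k),\qquad \tilde\psi=c'\beta_0+c'\mathcal I^{-1}U(\beta_0)/k.$$

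By the central limit theorem applied to the $E_i$, membership in $R(\hat v,\theta-p\tau)$ confines $-\hat v'U(\beta)$ between
$$\mp z_{1-\theta}(k\,c'\mathcal I^{-1}c)^{1/2}+o_{\mathbb P}(\sqrt k).$$
This gives the stated outer bounds, centred at $\tilde\psi$.

Because $\tau\to0$, the same theorem shows that $R_0$ contains the points $\beta_0+tc/\sqrt k$, for $t$ in any fixed bounded range, with probability tending to one. So the bounds are attained to this order.

Finally, the same localization and expansion for the full score give $c'\hat\beta=\tilde\psi+o_{\mathbb P}(k^{-1/2})$, since the pilot contributes $O_{\mathbb P}(k^{1/4})$ to that score. ∎
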